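# Hidden log-concavity in kernel-based learning of orthogonal functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning $r$ orthogonal functions from noisy and incomplete data is a non-convex problem. Gibbs sampling, with one function updated at a time, has been proposed as a way around this difficulty, but without a convergence rate. We prove a rate that holds for arbitrary data and is uniform in the strength of the orthogonality penalties, exact constraints included. The model is finite-dimensional and its hyper-parameters are fixed. We assume that the domain splits into cells on which each task is observed with constant, possibly zero, precision, and that each cell supports $2r+1$ independent functions. The relaxation time is then at most a polynomial in the dimension and the problem coefficients, times a factor that is exponential only in the regularization cost of these few functions.

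When orthogonality is measured on the input locations, a modification of the kernel that does not depend on the outputs removes this factor. The sampler with Gaussian conditionals then has relaxation time polynomial also in the number of tasks, and a convex program returns the global optimum. For the unmodified spline kernel, with equispaced inputs, $L^2$ orthogonality and bounded task norms, the factor does not grow with the number of data. We also obtain a polynomial bound for the column sampler of the matrix von Mises–Fisher distribution on $d\times r$ frames, for $d\ge 2r+1$. Examples show that neither the exponential factor nor the assumption of spare functions can be dropped.

*Keywords:* Multi-task learning; Orthogonality constraints; Gibbs sampler; Spectral gap; Hidden convexity

## 1. Introduction

Multi-task learning estimates several functions jointly, so that data on one of them inform the others. With Gaussian priors and linear relations among the tasks, the estimator and the posterior are available in closed form. Orthogonality is a quadratic relation. It makes the objective non-convex, and the posterior can have several modes.

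Scampicchio, Bisiacco and Pillonetto [1] add penalties on the pairwise inner products to a kernel-based objective. Each task remains Gaussian given the others, so they replace optimization by Gibbs sampling. Their experiments show a clear gain when some tasks have windows of missing data. Their guarantee for the sampler is irreducibility, which is compatible with an exponentially long wait between modes. Indeed, more data usually make the barriers of a non-convex posterior higher.

We show that this need not happen when the unknowns are functions. A few spare directions in each region of the domain connect the modes, whatever the data are.

### 1.1. Related work

*Orthogonality constraints.* With unit norms and a common design, the estimation problem is an unbalanced Procrustes problem, which is NP-hard [2]; see also [3]. Some structural assumption is therefore needed. Convex relaxations of quadratic programs are known to be exact when the quadratic forms have enough multiplicity [4,5], and related results hold for rotation matrices [6]. The existence proof in [1, Section 4] also relaxes an equality of Gram matrices to an inequality. The deterministic half of our result follows this line of thought. The main new part is the bound for the sampler.

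*Sampling orthogonal frames.* The column-wise Gibbs sampler on the Stiefel manifold is due to Hoff [7]. Polynomial bounds are known for Kac's walk, whose target is uniform [8]. They are also known for special algorithms for the Bingham law on a sphere [9] and for unitary Harish-Chandra–Itzykson–Zuber laws [10]. Langevin dynamics for overparameterized problems on products of spheres is studied in [11] under non-degeneracy conditions. We know of no earlier polynomial bound, valid for all data, for the samplers of [1] or [7].

*Gibbs sampling of log-concave laws.* Rates are available for uniform laws on convex bodies [12,13] and under strong log-concavity [14]. We need a variant of the result of [13]. We prove it using their idea of cubes that shrink near the boundary, together with an isoperimetric inequality from [15].

### 1.2. Contribution

We change variables from the tasks to their regular parts and their Gram matrices on each cell. With exactly $r+1$ spare directions per cell, Lebesgue measure becomes Lebesgue measure on a convex set. The posterior becomes log-concave, up to the regularization term acting on the spare directions, and an update of one task becomes a block update of the new variables. The change of variables forgets a rotation in each cell. We show that single-task updates generate these rotations in polynomially many moves.

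The outcome is Theorem 1. Under Assumption 1 below, it bounds the relaxation time by $C(d+L)^{37}e^{\Xi}$. Here $d$ is the dimension, $L$ bounds the coefficients, and $\Xi$ measures the cost of the spare directions. The data need not come from orthogonal functions, and no genericity condition is used. The exponent 37 is not optimized: the bound separates polynomial from exponential behavior and is not meant for choosing a run length.

### 1.3. Outline

Section 2 states the model and the assumption. Section 3 introduces the new variables. Section 4 contains the theorem and its proof. Section 5 applies it to three settings and shows its limits. Section 6 concludes.

## 2. Problem statement

The tasks $f_1,\dots,f_r$ belong to a $d$-dimensional subspace $\mathcal F$ of $L^2(\mathcal X)$, for some measure on $\mathcal X$. The inner product and norm of this space are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Typically $\mathcal F$ is spanned by the kernel sections at the inputs $x_1,\dots,x_n$. The objective of [1] is

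$$
\sum_{i=1}^r\Big[\sum_{l=1}^n\frac{(y_{li}-f_i(x_l))^2}{\sigma_{li}^2}+\gamma_i\|f_i\|_{\mathcal H}^2\Big]+\sum_{i<j}\gamma_{ij}\langle f_i,f_j\rangle^2, \tag{1}
$$

where $\mathcal H$ is a reproducing kernel Hilbert space and $\sigma_{li}=\infty$ marks a missing output. Up to an additive constant, half of (1) is a special case of

$$
J(f)=\sum_{i=1}^r\Big[\tfrac12A_i(f_i,f_i)-\langle b_i,f_i\rangle\Big]+\tfrac12\sum_{i\le j}\gamma_{ij}\big(\langle f_i,f_j\rangle-\delta_{ij}\big)^2, \tag{2}
$$

with symmetric bilinear forms $A_i$ and vectors $b_i\in\mathcal F$. The outputs enter only through the $b_i$.

Fix $B\in[2,\infty]$. The posterior $\mu$ has density proportional to $e^{-J}$ on $\{\max_i\|f_i\|\le B\}$. The weights $\gamma_{ij}\in[0,\infty]$ are arbitrary. An infinite weight imposes its constraint exactly, and $\mu$ is then the weak limit from finite weights. If all weights are infinite, the reference measure is the uniform measure on orthonormal frames. If $B=\infty$ and all $\gamma_{ii}=0$, each task is conditionally Gaussian, as in [1].

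For $Q\subset\mathcal X$, let $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ denote the inner product and norm restricted to $Q$.

**Assumption 1.** There are a partition of $\mathcal X$ into $k$ cells $Q$ and numbers $L\ge1$, $\kappa\ge0$ with the following properties.

(i) For each task,
$$
A_i(g,g)=\sum_Q a_{iQ}\|g\|_Q^2+R_i(g,g),
$$
where $L^{-1}\le a_{iQ}\le L$ and $0\le R_i(g,g)\le L\|g\|^2$. Moreover, $\|b_i\|\le L$.

(ii) Each cell supports a subspace $T_Q\subset\mathcal F$ of dimension $2r+1$, and
$$
|R_i(w,g)|\le\kappa\|w\|\|g\|\qquad\text{for all } w\in\textstyle\bigoplus_QT_Q,\ g\in\mathcal F .
$$

In applications, $a_{iQ}$ is the precision of the data of task $i$ on $Q$, plus a ridge term from the prior. The form $R_i$ is essentially the roughness penalty. Different tasks may be missing on different cells.

Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line.

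## 3. Methodology

### 3.1. Lifted variables: deterministic viewpoint

In each $T_Q$, choose a subspace $S_Q$ of dimension $r+1$ orthogonal to $b_1,\dots,b_r$. Let $S=\bigoplus_QS_Q$ and write
$$
f_i=u_i+w_i,\qquad u_i\perp S,\qquad w_i=\sum_Qw_{iQ},\quad w_{iQ}\in S_Q .
$$
Define the $r\times r$ matrices
$$
G_Q=[\langle f_i,f_j\rangle_Q],\qquad G=\sum_QG_Q,\qquad Z_Q=G_Q-[\langle u_i,u_j\rangle_Q].
$$
Since $w_{jQ}$ is supported in $Q$ and orthogonal to every $u_i$, the matrix $Z_Q$ is the Gram matrix of $w_{1Q},\dots,w_{rQ}$.

The *lifted variable* is $z=((u_i)_i,(G_Q)_Q)$. It ranges exactly over
$$
D=\{z:\ Z_Q\succeq0\ \text{for all }Q,\quad G_{ii}\le B^2\ \text{for all } i,\quad G_{ij}=\delta_{ij}\text{ if }\gamma_{ij}=\infty\}.
$$
The map $z\mapsto Z_Q$ is concave in the Loewner order, so $D$ is convex. On $D$ define
$$
v_i=\tfrac12\sum_Qa_{iQ}[G_Q]_{ii}+\tfrac12R_i(u_i,u_i)-\langle b_i,u_i\rangle+L^3,
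$$
$$
\Phi(z)=\sum_iv_i+\tfrac12\sum_{i\le j}\gamma_{ij}(G_{ij}-\delta_{ij})^2,
$$
omitting the terms with infinite weight. The function $\Phi$ is convex. Since $\langle b_i,u_i\rangle\le L\sqrt{G_{ii}}\le G_{ii}/(4L)+L^3$, we have
$$
v_i\ge G_{ii}/(4L)\ge0. \tag{3}
$$
In particular, $\Phi$ has compact sublevel sets. Expanding (2) gives
$$
J(f)=\Phi(z)-rL^3+P(f),\qquad P(f)=\sum_iR_i\big(w_i,u_i+\tfrac12w_i\big). \tag{4}
$$
By Assumption 1(ii), $|P(f)|\le\kappa\sum_i\|f_i\|^2$. Hence the oscillation of $P$ on the feasible set is at most
$$
\Xi=2\kappa rB^2. \tag{5}
$$
In (5) we set $\Xi=0$ if $\kappa=0$, even when $B=\infty$. We replace $B^2$ by $1$ if all $\gamma_{ii}=\infty$.

Let $\hat f$ be obtained by minimizing $\Phi$ over $D$ and then choosing vectors in each $S_Q$ with Gram matrix $Z_Q$. By Schur complements, this minimization is a semidefinite program of polynomial size.

### 3.2. Lifted variables: Bayesian interpretation

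Let $\nu$ be defined like $\mu$, with $\Phi(z)$ in place of $J$.

For a $q\times r$ matrix $W$ with $q\ge r$, the map $W\mapsto Z=W^\top W$ sends Lebesgue measure to a multiple of $\det(Z)^{(q-r-1)/2}dZ$ on the positive definite cone [16, Theorem 2.1.14]. For $q=r+1$ the determinant disappears. The passage from $Z_Q$ to $G_Q$ is a translation for fixed $u$. Therefore
$$
\text{under }\nu,\ z\text{ has the log-concave density proportional to }e^{-\Phi}\text{ on }D. \tag{6}
$$
With exact constraints, (6) refers to Lebesgue measure on the affine slice that they define. This follows from the finite case by dominated convergence, because the slice contains the interior point
$$
z_0:\qquad u_i=0,\quad G_Q=I/k .
$$

We use the following coordinates on $D$:

- the components of each $u_i$ in an orthonormal basis;
- the entries $i\le j$ of $G_Q$, for all cells but one;
- the numbers $(1+\gamma_{ij})^{1/2}(G_{ij}-\delta_{ij})$, for $i\le j$ with $\gamma_{ij}<\infty$.

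*Block $i$* consists of the coordinates that carry the task index $i$, so blocks may overlap. Each block has at most $d-k(r+1)+kr\le d$ coordinates. The total number of coordinates is $N\le rd$. We write $z_{-i}$ for those outside block $i$.

The compact group $\Gamma=\prod_QO(S_Q)$ acts on all tasks simultaneously and preserves $\nu$. Its orbits are the level sets of $z$. Likewise, its orbits on $f_{-i}=(f_j)_{j\ne i}$ are the level sets of $z_{-i}$. Conditional expectation given $f_{-i}$ commutes with the action. It follows that
$$
\mathbb E_\nu[F(z)\mid f_{-i}]=\mathbb E_\nu[F(z)\mid z_{-i}] \tag{7}
$$
for every integrable $F$.

### 3.3. Convergence of the Gibbs sampler

Given a target law, let $E_i$ denote conditional expectation given $f_{-i}$, and put
$$
\mathcal E(\varphi)=\sum_{i=1}^r\|\varphi-E_i\varphi\|_2^2 .
$$
The *relaxation time* $\tau$ is the smallest constant such that $\operatorname{Var}\varphi\le\tau\,\mathcal E(\varphi)$ for all bounded measurable $\varphi$. The random-scan sampler has spectral gap $1/(r\tau)$.

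The cyclic scan of [1] is also controlled by $\tau$; see [17] for general comparisons of this kind. Take $\varphi_0$ with mean zero and let $\varphi_j=E_j\varphi_{j-1}$. Then
$$
\|\varphi_0-E_j\varphi_0\|_2^2\le\|\varphi_0-\varphi_j\|_2^2\le r\sum_{i=1}^r\|\varphi_{i-1}-\varphi_i\|_2^2=r\big(\|\varphi_0\|_2^2-\|\varphi_r\|_2^2\big).
$$
Summing over $j$ shows that one sweep multiplies the squared norm by at most $1-1/(r^2\tau)$. If the initial law has density $h$ with respect to the target, then $\lceil2r^2\tau\log(\|h\|_2/\varepsilon)\rceil$ sweeps bring the total variation distance below $\varepsilon$.

## 4. Theoretical analysis

We address two questions.

**(Q1)** How far is $\hat f$ from being a global minimizer of $J$?

**(Q2)** How large is the relaxation time for the posterior $\mu$?

The same quantity $\Xi$ enters both answers.

**Theorem 1.** *Let Assumption 1 hold, and let $\Xi$ be given by (5). For all weights $\gamma_{ij}\in[0,\infty]$, the point $\hat f$ is feasible and*
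$$
J(\hat f)\le\min J+\Xi . \tag{8}
$$
*Furthermore,*
$$
\tau(\mu)\le C\,(d+L)^{37}\,e^{\Xi}. \tag{9}
$$

**Proof.** The bound (8) follows from (4), since $\hat f$ minimizes $\Phi$ and $P$ oscillates by at most $\Xi$. We prove (9) in five steps.

**Step 1: reduction to $\nu$.** We use the perturbation argument of Holley and Stroock [18]. The variance of $\varphi$ is the infimum of $\int(\varphi-a)^2$ over constants $a$. The term $\|\varphi-E_i\varphi\|_2^2$ is the same infimum over functions $a(f_{-i})$. The supremum of $d\mu/d\nu$ is at most $e^\Xi$ times its infimum. Hence $\tau(\mu)\le e^\Xi\tau(\nu)$.

From now on, $E_i$ and $\mathcal E$ refer to $\nu$. We put $\Lambda=d+L$ and show that $\tau(\nu)\le C\Lambda^{37}$.

**Step 2: an inequality on convex bodies.** Let $\Omega\subset\mathbb R^N$ be a convex body of $\ell_\infty$-diameter at most $\Delta$ that contains $z_0+[-\eta,\eta]^N$. Let $\Phi:\Omega\to[0,M]$ be convex. Let $p\propto e^{-\Phi}$ be the associated probability on $\Omega$, and put $m=N+M$. We claim that
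$$
\operatorname{Var}_pF\le C\Big(\frac{\Delta Nm^2}{\eta}\Big)^2\sum_{l=1}^N\int(F-F_l)^2\,dp \tag{10}
$$
for all bounded $F,F_1,\dots,F_N$ such that $F_l$ does not depend on the $l$-th coordinate.

Put $t=1/(2m)$ and $\Omega'=tz_0+(1-t)\Omega$. Convexity gives $\Phi(tz_0+(1-t)z)\le\Phi(z)+tM$. Hence
$$
p(\Omega')\ge(1-t)^Ne^{-tM}\ge\tfrac12 . \tag{11}
$$

Let $\rho(z)=\operatorname{dist}_\infty(z,\partial\Omega)/(8m)$. This function is concave and $1/(8m)$-Lipschitz. On $\Omega'$ it is at least $t\eta/(8m)$, so
$$
\int\rho\,dp\ge\frac{\eta}{32m^2}.
$$
Let $\mathcal C(z)$ be the cube with center $z$ and radius $\rho(z)$. If $y\in\mathcal C(z)$, both points $z\pm8m(y-z)$ lie in $\Omega$. Convexity then gives $|\Phi(y)-\Phi(z)|\le M/(8m)\le1/8$.

Draw $z$ from $p$, and then draw $y,y'$ independently and uniformly from $\mathcal C(z)$. Let $\pi$ be the law of $(y,y')$ and let $\bar p$ be the law of $y$. For fixed $y$, the set $\{z:y\in\mathcal C(z)\}$ lies between the two cubes centered at $y$ with radii $\rho(y)/(1\pm\frac1{8m})$. On this set, $\rho(y)/\rho(z)$ differs from $1$ by at most $1/(8m)$. Since $m\ge N$, all the volumes involved are comparable, and
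$$
c\,p\le\bar p\le C\,p. \tag{12}
$$
The Efron–Stein inequality on each cube, followed by (12), gives
$$
\tfrac12\int(F(y)-F(y'))^2d\pi\le\sum_l\int(F-F_l)^2d\bar p\le C\sum_l\int(F-F_l)^2dp. \tag{13}
$$

To bound the conductance of $\pi$, we use the following result of Lovász and Vempala [15, Theorem 2.1]. For points $z,z'$ on a chord of $\Omega$ with endpoints $a,a'$, in the order $a,z,z',a'$, put
$$
d_\Omega(z,z')=\frac{|z-z'|\,|a-a'|}{|a-z|\,|z'-a'|}.
$$
*Let $p$ be log-concave on $\Omega$, and let $\Omega_1,\Omega_2,\Omega_3$ be a measurable partition of $\Omega$. Let $h\ge0$ satisfy $h(x)\le\frac13\min\{1,d_\Omega(z,z')\}$ whenever $z\in\Omega_1$, $z'\in\Omega_2$ and $x$ lies on the chord through them. Then*
$$
p(\Omega_3)\ge\Big(\int h\,dp\Big)\min\{p(\Omega_1),p(\Omega_2)\}. \tag{14}
$$

Fix a measurable $A\subset\Omega$, and let $\theta(z)$ be the fraction of $\mathcal C(z)$ covered by $A$. Then
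$$
X:=\pi(A\times A^c)=\int\theta(1-\theta)\,dp .
$$
Let $\Omega_1$ be the set of interior points with $\theta\ge2/3$, and $\Omega_2$ the set of those with $\theta\le1/3$. Let $\Omega_3$ be the rest.

If $|z-z'|_\infty\le\rho(z)/(20N)$, the uniform laws on $\mathcal C(z)$ and $\mathcal C(z')$ are within total variation distance $1/5$. So any $z\in\Omega_1$ and $z'\in\Omega_2$ satisfy
$$
|z-z'|_\infty\ge\frac{\max\{\rho(z),\rho(z')\}}{20N}.
$$
For $x\in[z,a']$, concavity gives $\rho(z)\ge\rho(x)|a-z|_\infty/\Delta$. Therefore
$$
d_\Omega(z,z')\ge\frac{|z-z'|_\infty}{|a-z|_\infty}\ge\frac{\rho(x)}{20N\Delta}.
$$
The case $x\in[a,z']$ is symmetric. Thus (14) applies with $h=\rho/(60N\Delta)$.

We also have $X\ge\frac29p(\Omega_3)$, $\bar p(A)\le p(\Omega_1)+3X$ and $\bar p(A^c)\le p(\Omega_2)+3X$. Together with (14), these give
$$
X\ge\frac{c\,\eta}{\Delta Nm^2}\min\{\bar p(A),\bar p(A^c)\}.
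$$
By Cheeger's inequality [19], a reversible kernel with conductance at least $\phi$ has spectral gap at least $\phi^2/8$. Applying this to $\pi$, and using (12) and (13), proves (10).

**Step 3: functions of $z$.** We first show that the sampler drifts toward a sublevel set of $\Phi$ whose size does not depend on the weights $\gamma_{ij}$.

Let $\Psi$ be convex on a convex subset of $\mathbb R^q$. Under the probability proportional to $e^{-\Psi}$, one has the standard bound
$$
\mathbb E\Psi\le\inf\Psi+q. \tag{15}
$$
Indeed, contracting toward any point $\zeta$ and using Jensen's inequality gives $1\ge(1-s)^q\exp\{s(\mathbb E\Psi-\Psi(\zeta))\}$ for $0<s<1$. Letting $s\to0$ proves (15).

Let $\Phi_i$ be $v_i$ plus the penalty terms that involve task $i$. Then $\Phi-\Phi_i$ depends only on $z_{-i}$, and $\sum_i\Phi_i\ge\Phi$. Whatever the other tasks are, we can choose for $f_i$ a unit vector of some $S_Q$ orthogonal to all of them. This choice is feasible and gives $\Phi_i\le2L^3$. By (6), (7) and (15),
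$$
E_i\Phi_i\le2L^3+d .
$$
With $H=\sum_i(I-E_i)$ and $\beta=r(2L^3+d)$, we obtain
$$
H\Phi\ge\Phi-\beta. \tag{16}
$$
Integrating (16) gives $\mathbb E_\nu\Phi\le\beta$. So the convex set
$$
\Omega=\{z\in D:\Phi(z)\le3\beta\}
$$
has probability at least $2/3$. We check the hypotheses of Step 2 in the coordinates of Section 3.2.

*Diameter.* On $\Omega$, (3) gives $\operatorname{tr}G\le12\beta L$. Also $\gamma_{ij}(G_{ij}-\delta_{ij})^2\le6\beta$. So every coordinate is bounded by $C\beta L$, and we may take $\Delta=C\beta L$.

*Inner cube.* Take $\eta=d^{-3}$, and recall that $d\ge k(2r+1)$. On the cube of radius $\eta$ about $z_0$, each $G_Q$ is within $kr\eta\le d^{-2}/2$ of $I/k$ in operator norm. Moreover, $\sum_i\|u_i\|^2\le d^{-4}$ and $G_{ii}\le1+\eta$. Hence the cube lies in $D$. On it, $v_i\le2L^3$ and the total penalty is at most $1$. So $\Phi\le\beta$ there, and the cube lies in $\Omega$.

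With $M=3\beta$, the parameters satisfy
$$
N\le\Lambda^2,\qquad m\le C\Lambda^4,\qquad\Delta\le C\Lambda^5,\qquad\eta^{-1}\le\Lambda^3 .
$$
Let $F$ be a bounded function of $z$. For each coordinate $l$, choose a block $i$ containing it and set $F_l=E_iF$. By (7), $F_l$ does not depend on that coordinate. Each block is chosen at most $d$ times. Since $p=\nu(\cdot\mid\Omega)\le\frac32\nu$, (10) yields
$$
\operatorname{Var}_pF\le C\Lambda^{37}\mathcal E(F). \tag{17}
$$

We extend (17) to $D$ by the Lyapunov argument of [20]. Let $Y=\Phi+\beta$. For real $F,F'$ and positive $Y,Y'$,
$$
\Big(\frac{F^2}{Y}-\frac{F'^2}{Y'}\Big)(Y-Y')\le(F-F')^2 .
$$
Apply this to the values before and after an update of task $i$, take expectations, and sum over $i$. By reversibility,
$$
\int\frac{HY}{Y}F^2\,d\nu\le\mathcal E(F).
$$
By (16), $HY/Y\ge1-2\beta/Y$. This is at least $1/2$ outside $\Omega$ and at least $-1$ inside. Hence
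$$
\int F^2d\nu\le2\mathcal E(F)+3\int_\Omega F^2d\nu .
$$
Replacing $F$ by $F-\int F\,dp$ and using (17), we conclude that
$$
\operatorname{Var}_\nu F\le C\Lambda^{37}\mathcal E(F)\qquad\text{for every bounded function }F\text{ of }z. \tag{18}
$$

**Step 4: generating the rotations.** Fix a configuration $f$ whose lifted variable lies in the set $\Omega'$ of Step 2. By (11), $\nu(\Omega')\ge1/3$. Concavity of $Z_Q$ and the bound on $\operatorname{tr}G$ give
$$
\frac1{2mk}I\preceq Z_Q\preceq12\beta L\,I. \tag{19}
$$
Call $h\in\Gamma$ *elementary* if $hf$ and $f$ differ in at most one task. We claim that every element of $\Gamma$ is a product of at most $\Theta=C\Lambda^{13}$ elementary ones.

Fix a cell $Q$. Let $e\in S_Q$ be a unit normal to $w_{1Q},\dots,w_{rQ}$. For each $i$, let $n_i$ be a unit vector in their span that is orthogonal to all $w_{jQ}$ with $j\ne i$. Every orthogonal transformation of the plane $\operatorname{span}(e,n_i)$, extended by the identity, is elementary.

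Let $W$ have columns $w_{iQ}$. The $n_i$ are the normalized columns of $WZ_Q^{-1}$. By (19), the matrix $\mathsf N=[n_1\cdots n_r]$ therefore has smallest singular value at least
$$
s=(24mk\beta L)^{-1/2}.
$$
Put $X_i=n_ie^\top-en_i^\top$ and $g(\xi)=\exp(\xi_1X_1)\cdots\exp(\xi_rX_r)$ for $\xi\in\mathbb R^r$. Write the projection of $g(\xi)e$ on $e^\perp$ as $\mathsf N\xi+\epsilon(\xi)$. Since $\|X_i\|=1$, Taylor's formula gives
$$
|\epsilon(\xi)|\le\tfrac12|\xi|_1^2\le\tfrac r2|\xi|^2 .
$$

Let $v$ be a unit vector at angle at most $\alpha=s^2/(2r)$ from $e$, and let $y$ be its projection on $e^\perp$. The map $\xi\mapsto\mathsf N^{-1}(y-\epsilon(\xi))$ sends the ball $|\xi|\le s/r$ into itself. By Brouwer's theorem it has a fixed point $\xi$. The vector $g(\xi)e$ has projection $y$ and is at angle at most $|\xi|_1\le1$ from $e$. Hence $g(\xi)e=v$.

Let $\sigma_v$ be the reflection with normal $v$. Since $\sigma_e$ is elementary,
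$$
\sigma_v\sigma_e=g(\xi)\,\sigma_e\,g(\xi)^{-1}\sigma_e
$$
is a product of $2r+2$ elementary maps. It is the rotation in the plane of $e$ and $v$ by twice the angle between them. A power of such a rotation, with exponent at most $\lceil\pi/(2\alpha)\rceil$, takes $e$ to any prescribed unit vector.

Conjugating $\sigma_e$ by this power expresses any reflection of $S_Q$ with $Cr^2/s^2$ elementary factors. Every element of $O(S_Q)$ is a product of at most $r+1$ reflections. Over all cells, $Ckr^3/s^2$ factors suffice. Since $kr^3\le\Lambda^3$ and $s^{-2}\le C\Lambda^{10}$, the claim follows.

**Step 5: general functions.** Write $\varphi=\bar\varphi+\psi$, where $\bar\varphi$ is the average of $\varphi$ over $\Gamma$. Averaging is an orthogonal projection that commutes with each $E_i$. Thus
$$
\operatorname{Var}_\nu\varphi=\operatorname{Var}_\nu\bar\varphi+\|\psi\|_2^2,\qquad\mathcal E(\varphi)=\mathcal E(\bar\varphi)+\mathcal E(\psi).
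$$
The function $\bar\varphi$ is covered by (18). To treat $\psi$, put $\psi_f(g)=\psi(gf)$ and
$$
F(z)=\|\psi_f\|_{L^2(\Gamma)},
$$
where $\Gamma$ carries its Haar probability. Then $\|F\|_2=\|\psi\|_2$.

The joint law of the configurations before and after an update is $\Gamma$-invariant. The reverse triangle inequality in $L^2(\Gamma)$ therefore gives $\mathcal E(F)\le\mathcal E(\psi)$. By (18),
$$
\operatorname{Var}_\nu F\le C\Lambda^{37}\mathcal E(\psi). \tag{20}
$$

We bound $F$ on $\Omega'$ by a bounded generation argument, as in [21]. Suppose $hf$ and $f$ differ only in task $i$. Then so do $ghf$ and $gf$, and $E_i\psi$ takes the same value at both. Consequently,
$$
\|\psi_f(\,\cdot\,h)-\psi_f\|_{L^2(\Gamma)}\le2\|(\psi-E_i\psi)_f\|_{L^2(\Gamma)} .
$$
Right translations are isometries of $L^2(\Gamma)$, so these bounds add up along the products found in Step 4. Since $\psi_f$ has mean zero, for $z\in\Omega'$ we get
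$$
F(z)^2=\tfrac12\int_\Gamma\|\psi_f(\,\cdot\,g)-\psi_f\|_{L^2(\Gamma)}^2\,dg\le2\Theta^2\sum_i\|(\psi-E_i\psi)_f\|_{L^2(\Gamma)}^2 .
$$
Integrating gives
$$
\int_{\Omega'}F^2d\nu\le2\Theta^2\mathcal E(\psi). \tag{21}
$$

Finally, integrate $(\mathbb EF)^2\le2F^2+2(F-\mathbb EF)^2$ over $\Omega'$ and use $\nu(\Omega')\ge1/3$. This gives
$$
\|F\|_2^2\le7\operatorname{Var}_\nu F+6\int_{\Omega'}F^2d\nu .
$$
By (20) and (21), $\|\psi\|_2^2\le C\Lambda^{37}\mathcal E(\psi)$. Hence $\tau(\nu)\le C\Lambda^{37}$, and Step 1 gives (9). ∎

## 5. Applications

### 5.1. First case: a modified kernel and Gaussian conditionals

Take arbitrary inputs and a kernel with invertible kernel matrix $K$. Identify a function with its values at the inputs, so that $\|g\|_{\mathcal H}^2=g^\top K^{-1}g$. Measure orthogonality by
$$
\langle g,g'\rangle=\frac1n\sum_lg(x_l)g'(x_l).
$$
Suppose that the inputs split into cells of at least $2r+1$ points, and that $\sigma_{li}=\sigma_{iQ}\in(0,\infty]$ for $x_l\in Q$.

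Choose a subspace $T_Q$ of dimension $2r+1$ supported in each cell, and put $T=\bigoplus_QT_Q$. Let $\Pi$ be the orthogonal projection on $T^\perp$, and define
$$
\omega=\max_{0\ne w\in T}\frac{\|w\|_{\mathcal H}}{\|w\|},\qquad\|g\|_*^2=\|\Pi g\|_{\mathcal H}^2+\omega^2\|g\|^2. \tag{22}
$$
This is the norm of a new kernel on the inputs, and it does not depend on the outputs. Since $\big|\|g\|_{\mathcal H}-\|\Pi g\|_{\mathcal H}\big|\le\omega\|g\|$, we have
$$
\frac13\le\frac{\|g\|_*^2}{\|g\|_{\mathcal H}^2+\omega^2\|g\|^2}\le3. \tag{23}
$$

**Corollary 1.** *In this setting, use $\|\cdot\|_*$ in place of $\|\cdot\|_{\mathcal H}$ in (1), with $\gamma_i>0$ and no bound on the task norms. For all outputs and all weights $\gamma_{ij}$, the semidefinite program of Section 3.1 returns a global minimizer. The Gibbs sampler has Gaussian conditionals, and its relaxation time is at most a universal polynomial in*
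$$
n,\quad\|K\|,\quad\|K^{-1}\|,\quad\max_{i,Q}\sigma_{iQ}^{-1},\quad\max_{l,i}|y_{li}|,\quad\max_i(\gamma_i+\gamma_i^{-1}).
$$

**Proof.** Take $a_{iQ}=n\sigma_{iQ}^{-2}+\gamma_i\omega^2$ and $R_i(g,g)=\gamma_i\|\Pi g\|_{\mathcal H}^2$. Then $\kappa=0$. Since $n/\|K\|\le\omega^2\le n\|K^{-1}\|$, we can take $L$ polynomial in the listed quantities. Apply Theorem 1 with $B=\infty$. ∎

For the spline kernel, the modification has bounded relative cost on orthonormal families. Let the inputs be $x_l=l/n$. Let each cell consist of at least $\ell n\ge2r+3$ consecutive inputs. Take for $T_Q$ the span of the first $2r+1$ discrete sines vanishing at the two ends of the cell. Then $\omega\le Cr/\ell$.

The eigenvalues of $\|\cdot\|_{\mathcal H}^2$ relative to $\|\cdot\|^2$ are $4n^2\sin^2\frac{(2j-1)\pi}{4n+2}\ge cj^2$. So every orthonormal family has $\sum_i\|f_i\|_{\mathcal H}^2\ge cr^3$. By (23), the ratio $\sum_i\|f_i\|_*^2\big/\sum_i\|f_i\|_{\mathcal H}^2$ lies between $1/3$ and $C\ell^{-2}$, uniformly in $r$ and $n$.

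### 5.2. Second case: the spline kernel with missing windows

We now keep the kernel $\min(x,x')$ and the inner product of $L^2[0,1]$, both used in the experiments of [1]. The inputs are $x_l=l/n$. Then $\mathcal F$ consists of the continuous piecewise linear functions on this grid with $g(0)=0$, and $\|g\|_{\mathcal H}^2=\int\dot g^2$.

The cells are intervals with endpoints on the grid and length at least $\ell$, where $n\ell\ge2r+4$. Task $i$ is observed with noise variance $\sigma^2$ at the inputs in $O_i$, an arbitrary union of closed cells. Let $\gamma_i=\gamma>0$.

**Corollary 2.** *In this setting, let $B<\infty$. For all outputs and all weights $\gamma_{ij}$,*
$$
\tau(\mu)\le\operatorname{poly}\big(n,\sigma^{-1},\gamma,\gamma^{-1},\max|y_{li}|\big)\,\exp\Big[C\Big(\gamma+\frac1{n\sigma^2}\Big)\frac{B^2r^3}{\ell^2}\Big],
$$
*with a universal polynomial. If orthonormality is imposed exactly and $\gamma\ge1/(n\sigma^2)$, the value of (1) at $\hat f$ is at most $1+C\ell^{-2}$ times its minimum over orthonormal families in $\mathcal F$.*

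**Proof.** On a grid interval $I$ with end values $g_0,g_1$,
$$
\tfrac12(g_0^2+g_1^2)=n\int_Ig^2+\frac1{6n}\int_I\dot g^2 .
$$
So we may take $a_{iQ}=\gamma+n\sigma^{-2}\mathbf 1\{Q\subset O_i\}$ and
$$
R_i(g,g)=\gamma\int_0^1(\dot g^2-g^2)+\frac1{6n\sigma^2}\int_{O_i}\dot g^2+\frac1{2\sigma^2}\sum_{x\in\partial O_i}g(x)^2,
$$
where $\partial O_i$ is the boundary in $\mathbb R$. This form is nonnegative because $g(0)=0$. The inequalities $\int\dot g^2\le12n^2\|g\|^2$ and $\sum_lg(x_l)^2\le6n\|g\|^2$ show that $L$ is polynomially bounded.

On each cell, consider the span of the interpolants of the first $2r+3$ sines vanishing at its endpoints, extended by zero. Within this span, take $T_Q$ of dimension $2r+1$ whose members also vanish at the first and last interior nodes.

For $w\in T_Q$, summation by parts in $\int_Q\dot w\dot g$ leaves no boundary term. On these sines, the discrete Laplacian has eigenvalues at most $\omega^2$, where now $\omega=\pi(2r+3)/\ell$. Also, $\frac1n\sum g(x_l)^2\le3\|g\|_Q^2$ when the sum runs over the interior nodes of $Q$. Hence
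$$
\Big|\int_Q\dot w\dot g\Big|\le3\omega^2\|w\|_Q\|g\|_Q .
$$
Summing over cells with the Cauchy–Schwarz inequality gives Assumption 1(ii) with $\kappa=4\omega^2(\gamma+1/(n\sigma^2))$. The first claim now follows from (9).

For orthonormal tasks, the min-max principle gives
$$
\sum_i\int\dot f_i^2\ge\sum_{j\le r}\pi^2(j-\tfrac12)^2\ge2r^3 .
$$
So the minimum of (1) is at least $2\gamma r^3$, while $\Xi\le C\gamma r^3/\ell^2$. The second claim follows from (8). ∎

For fixed $r,\ell,\gamma,\sigma,B$ and polynomially bounded outputs, the relaxation time is thus polynomial in the number of data. The degree of the polynomial does not depend on $r$.

### 5.3. Third case: matrix Bingham–von Mises–Fisher laws

**Corollary 3.** *Let $d\ge2r+1$. On $d\times r$ matrices with $X^\top X=I$, consider the density proportional to*
$$
\exp\big(\operatorname{tr}M^\top X-\tfrac12\operatorname{tr}X^\top AX\big),
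$$
*where $A$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_d$. The column-wise Gibbs sampler satisfies*
$$
\tau\le C\,(d+\|M\|+\lambda_d-\lambda_1)^{37}\exp\big[2r(\lambda_{2r+1}-\lambda_1)\big].
$$
*In particular, for $A=0$ the relaxation time is polynomial in $d$ and $\|M\|$.*

**Proof.** Use one cell and make all weights infinite. Adding a multiple of $I$ to $A$ does not change the law. So we may take $a_{iQ}=1$, $R_i=A-\lambda_1I$, and $b_i$ equal to the $i$-th column of $M$. Let $T_Q$ be spanned by the first $2r+1$ eigenvectors of $A$, and apply Theorem 1. ∎

### 5.4. Fourth case: costly or absent spare directions

Let $r=2$ and $B=2$, with $\gamma_{11}=\gamma_{22}=0$ and $\gamma_{12}=\theta\ge1$. Let $\mathcal F=\mathcal F_1\oplus\mathcal F_2$, with the summands supported on cells $Q_1$ and $Q_2$. Take $\dim\mathcal F_1=5$ and $\dim\mathcal F_2=q\in\{1,5\}$. Fix unit vectors $e_1\in\mathcal F_1$ and $e_2\in\mathcal F_2$. For both tasks, set
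$$
a_{iQ_1}=\theta,\qquad a_{iQ_2}=1,\qquad b_i=\frac{\theta e_1}{\sqrt2},\qquad R_i(g,g)=\theta\big(\|g\|_{Q_2}^2-\langle g,e_2\rangle^2\big).
$$
These are noise-free data on $Q_1$ from the orthonormal pair $(e_1\pm e_2)/\sqrt2$.

For $q=5$, Assumption 1 holds with $L=\kappa=\theta$. For $q=1$ we have $R_i=0$, but the unobserved cell has no spare direction.

**Proposition 1.** *In both cases, $\tau(\mu)\ge c\,e^{c\theta}$.*

**Proof.** Put $t_i=\langle f_i,e_2\rangle$. Up to a constant, $J=\theta\Psi+\frac12\sum_i\|f_i\|_{Q_2}^2$, where
$$
2\Psi=\sum_i\Big(\big\|f_i-e_1/\sqrt2\big\|_{Q_1}^2+\|f_i\|_{Q_2}^2-t_i^2\Big)+\langle f_1,f_2\rangle^2 .
$$
The function $\Psi$ is continuous, nonnegative and independent of $\theta$. It vanishes at the true pair, and all its zeros have $t_1t_2=-1/2$. By compactness, $\Psi\ge2c$ on the feasible points with $t_1t_2\ge0$. The set $\{\Psi<c\}$ has positive volume, so $\mu(t_1t_2\ge0)\le Ce^{-c\theta}$.

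Take $\varphi=\operatorname{sign}t_1$. By the symmetry $(t_1,t_2)\mapsto(-t_1,-t_2)$, it has variance $1$. Also $E_2\varphi=\varphi$, and
$$
\|\varphi-E_1\varphi\|_2^2\le\|\operatorname{sign}t_1+\operatorname{sign}t_2\|_2^2\le Ce^{-c\theta}.
$$
The claim follows from the definition of $\tau$. ∎

For two tasks and bounded norms, the logarithm of the bound (9) therefore has the correct order in $\kappa$.

## 6. Conclusions

When the data precision is constant on cells with enough spare functions, the orthogonal multi-task posterior is log-concave in lifted variables, apart from the regularization cost of those functions. This cost bounds the optimality gap of a semidefinite program. It also accounts for the only non-polynomial factor in our bound on the relaxation time. Without spare functions, the relaxation time can be exponential even for two tasks and noise-free data.

Several cases remain open. We keep the hyper-parameters fixed, whereas [1] also samples them. Corollary 1 allows irregular inputs but uses the empirical inner product, while Corollary 2 uses the $L^2$ inner product but needs equispaced inputs and bounded norms. Both need more than $2r$ inputs per cell, so they do not cover the experiments of [1] as run there. The true degree of the polynomial in (9) is also unknown.
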